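\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Set of Convergence Rates of the Augmented Lagrangian Method without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local theory of the augmented Lagrangian method bounds the rate of convergence by a multiple of $1/c$, where $c$ is the penalty parameter. We ask which rates actually occur. For a nonlinear semidefinite nuclear norm composite problem satisfying the strong second order sufficient condition, let $c_*$ be the least penalty that convexifies the second-order model, and put $\rho_*=c_*/(c-c_*)$. We prove that $\rho_*$ is a sharp dividing line. Above it only finitely many rates occur. They have the form $1/(1+c\kappa)$, with $\kappa$ in a finite set independent of $c$, and they are limits of the quotients of successive errors. Below it, the rates of one nondegenerate problem can fill any prescribed compact subinterval of $(0,\min\{1,\rho_*\})$. A single weakly active constraint already produces a continuum. We give a quadratic program in three variables for which, at every $c\ge 8$, the rates fill an interval, the constraint switches on and off chaotically, and the error quotients have no limit for almost every start in an open cone.

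\medskip\noindent\textbf{Key words}: augmented Lagrangian method, rate of convergence, strict complementarity, semidefinite nuclear norm composite optimization, nonlinear eigenvalue, chaos.
\end{abstract}

\section{Introduction}

Semidefinite constraints and nuclear norm penalties are standard tools for modelling low rank, and the augmented Lagrangian method is one of the main algorithms for the resulting problems. Zhang, Zhang and Wu \cite{ZZW} analyzed it for the composite problem
\[
\text{(COP)}\qquad \min\ f(x)+\theta(F(x))\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in K .
\]
Here $f,F,h,g$ are twice continuously differentiable maps from $\R^n$ to Euclidean spaces, $\theta$ is a closed proper convex function, and $K$ is a closed convex cone. Put
\[
G=(F,h,-g),\qquad \Theta(Z,u,v)=\theta(Z)+\delta_{\{0\}}(u)+\delta_{-K}(v),
\]
and collect the multipliers in $y=(Y,\mu,\lambda)$. The Lagrangian is $L(x,y)=f(x)+\ip{y}{G(x)}$. The augmented Lagrangian is
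\[
L_c(x,y)=f(x)+\Theta_c(G(x)+y/c)-\frac{\|y\|^2}{2c},
\]
where $\Theta_c(z)=\min_{z'}\{\Theta(z')+\frac c2\|z-z'\|^2\}$ is the Moreau envelope. With a fixed $c>0$, the method finds an approximate minimizer $x^k$ of $L_c(\cdot,y^k)$ and updates the multiplier:
\begin{equation}\label{alm}
y^{k+1}=\nabla\Theta_c(G(x^k)+y^k/c),\qquad
\|\nabla_xL_c(x^k,y^k)\|\le\epsilon_k\|y^{k+1}-y^k\|,
\end{equation}
where $\epsilon_k\to0$.

Fix a Karush--Kuhn--Tucker (KKT) point $(\bar x,\bar y)$. A \emph{run} is a sequence that satisfies \eqref{alm}, converges to $(\bar x,\bar y)$, and has $e^k:=y^k-\bar y\ne0$ for all $k$. It is \emph{exact} if $\epsilon_k\equiv0$. The \emph{rate} of a run is
\[
R=\limsup_{k\to\infty}\|e^k\|^{1/k}\in[0,1].
\]
Its \emph{ratio} is $\lim_k\|e^{k+1}\|/\|e^k\|$, if this limit exists; the ratio then equals $R$. We write $\mathcal R_c$ for the set of rates of all runs.

The method is due to Hestenes \cite{H} and Powell \cite{P}. At a regular solution with strict complementarity, the multiplier iteration is differentiable. Bertsekas \cite[Chapter 2]{B} expressed its rate through the finitely many numbers $\sigma/(c+\sigma)$, where $\sigma$ is an eigenvalue of the Hessian of the value function. A recent spectral analysis under strict complementarity, for a primal-dual method in semidefinite programming, is \cite{J}.

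Without strict complementarity the iteration is not differentiable, and the results known to us are upper bounds. Sun, Sun and Zhang \cite{SSZ} proved the bound $O(1/c)$ for nonlinear semidefinite programming under constraint nondegeneracy and the strong second order sufficient condition, and \cite{ZZW} added a nuclear norm term. The hypotheses were weakened by Fern\'andez and Solodov \cite{FS} for nonlinear programming, by Kanzow and Steck \cite{KS} for cone constraints, and by Hang and Sarabi \cite{HS} for composite problems. Rockafellar \cite{R1,R2} obtained explicit bounds from a hidden convexity called strong variational sufficiency. Wang, Ding, Zhang and Zhao \cite{WDZZ} identified this property with the strong second order sufficient condition in semidefinite programming. These results do not say whether a run has a ratio, or whether $\mathcal R_c$ is still finite.

We answer these two questions for the problem of \cite{ZZW},
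\[
\text{(SDNOP)}\qquad \min\ f(x)+\|F(x)\|_*\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in\mathcal S^p_+,
\]
where $F(x)$ is a symmetric $q\times q$ matrix, $\|\cdot\|_*$ is the nuclear norm, $h(x)\in\R^m$, and $\mathcal S^p_+$ is the positive semidefinite cone. The answer is governed by
\[
\rho_*=\frac{c_*}{c-c_*},
\]
where $c_*$ is the penalty value beyond which the second-order model of $L_c$ is strongly convex in $x$. Every run with $R>\rho_*$ has a ratio, and only finitely many such ratios exist. This needs no constraint qualification. Both statements fail arbitrarily close below $\min\{1,\rho_*\}$, for every pair $c>c_*>0$, even under all the hypotheses of \cite{ZZW}. Our basic example is
\begin{equation}\label{ex}
\min\ \tfrac12(-x_1^2+x_2^2+x_3^2)\quad\text{s.t.}\quad x_1=x_2=0,\ \ 2x_1-x_2+x_3\ge0 .
\end{equation}
For every $c\ge8$ its subproblems are strongly convex, yet $\mathcal R_c$ contains an interval.

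Several ideas come from elsewhere. The finiteness statement is a nonlinear relative of Perron's theorem for difference equations \cite{Pi}. Monotone Rayleigh quotients for homogeneous convex functions are surveyed by Bungert and Burger \cite{BB}. Finite sets of asymptotic values arise from Sard-type arguments in the work of Kurdyka, Mostowski and Parusi\'nski \cite{KMP} on gradient flows. Reducing a homogeneous piecewise linear map to a map on directions, with growth given by an average along orbits, is a known device in nonsmooth dynamics \cite{DKK,Si}. Horseshoes and the renormalization of tent maps are classical \cite{MS}. What is new here is the dividing line $\rho_*$, and the fact that the method of multipliers has chaotic runs right up to it on regular problems.

Section 2 proves the finiteness statement for (COP) under two basic assumptions. Section 3 verifies them for (SDNOP) and computes $c_*$. Section 4 constructs the chaotic runs and ends with the main result, Theorem \ref{main}. Section 5 concludes.

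\section{General discussions on the attainable rates}

Put $\bar z=G(\bar x)$, $A={\rm D}G(\bar x)$ and $H=\nabla^2_{xx}L(\bar x,\bar y)$. The KKT conditions read $\nabla_xL(\bar x,\bar y)=0$ and $\bar y\in\partial\Theta(\bar z)$. A function is called \emph{homogeneous} if it is positively homogeneous of degree two.

\medskip\noindent\textbf{Assumption C1.} The function $\theta$ and the cone $K$ are semialgebraic.

\medskip
Nothing beyond $C^2$ smoothness is required of $f,F,h,g$. Under C1 the Lipschitz map $\nabla\Theta_c$ is semialgebraic, hence directionally differentiable. Its graph is the image of the graph of $\partial\Theta$ under the linear isomorphism $(z,y)\mapsto(z+y/c,y)$. So $\partial\Theta$ is proto-differentiable at $\bar z$ for $\bar y$. By \cite[Theorem 13.40]{RW}, its proto-derivative is $\partial\phi$, where
\[
\phi=\tfrac12{\rm d}^2\Theta(\bar z\,|\,\bar y)
\]
is half the second subderivative. The function $\phi$ is closed, convex, homogeneous and semialgebraic, and $\phi\ge\phi(0)=0$. Applying the same isomorphism to the proto-derivative gives, for every $c>0$,
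\begin{equation}\label{exp}
\nabla\Theta_c(\bar z+\bar y/c+u)=\bar y+\nabla\phi_c(u)+o(\|u\|),
\end{equation}
where $\phi_c$ is the Moreau envelope of $\phi$. The second-order model of $L_c$ is
\[
\ell_c(d,e)=\tfrac12\ip d{Hd}+\phi_c(Ad+e/c)-\frac{\|e\|^2}{2c}.
\]

\noindent\textbf{Assumption C2.} For some $a>0$, the functions $\ell_a(\cdot,e)$ are strongly convex with a modulus independent of $e$. The infimum of all such $a$ is denoted by $c_*$ and called the \emph{convexity threshold}.

\medskip
Assumption B1 of \cite{ZZW} implies C2. Indeed, it gives $a,\underline\eta>0$ such that $H+A^*WA\succeq\underline\eta I$ for all $W$ in the Clarke Jacobian of $\nabla\Theta_a$ at $\bar z+\bar y/a$. By \eqref{exp} and the mean value theorem, $\nabla\phi_a(u)-\nabla\phi_a(u')=W(u-u')$ for one such $W$. So $\nabla_d\ell_a(\cdot,e)$ is strongly monotone with modulus $\underline\eta$.

In the rest of this section C1 and C2 hold, $c>c_*$, and $\rho_*=c_*/(c-c_*)$. Define
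\[
\psi(e)=c\min_d\ell_c(d,e)+\tfrac12\|e\|^2 .
\]

\begin{prop}\label{model}
\begin{itemize}
\item[(i)] The function $\psi$ is homogeneous, semialgebraic and $C^1$, and $2\psi(e)\le\|e\|^2$.
\item[(ii)] The function $\psi+\frac{\rho_*}2\|\cdot\|^2$ is convex.
\item[(iii)] Every run satisfies $e^{k+1}=\nabla\psi(e^k)+o(\|e^k\|)$.
\end{itemize}
\end{prop}

\begin{proof}
We use the hidden convexity of \cite{R1}. Let
\[
Q_a(d,u)=\tfrac12\ip d{Hd}+\phi(Ad+u)+\tfrac a2\|u\|^2 .
\]
Conjugacy in $u$ gives
\[
\ell_a(d,e)=\min_u\{Q_a(d,u)-\ip eu\},\qquad Q_a(d,u)=\sup_e\{\ell_a(d,e)+\ip eu\}.
\]
Thus C2 holds with $a$ and modulus $\underline\eta$ exactly when $Q_a(d,u)-\frac{\underline\eta}2\|d\|^2$ is jointly convex. This property persists when $a$ increases, so it holds for each $a>c_*$ with some $\underline\eta>0$.

(i) The function $\ell_c(\cdot,e)$ has a unique minimizer $d_c(e)$, which is Lipschitz in $e$. Danskin's theorem shows that $\psi$ is $C^1$, with
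\begin{equation}\label{grad}
\nabla\psi(e)=\nabla\phi_c(Ad_c(e)+e/c).
\end{equation}
Homogeneity and semialgebraicity are inherited from $\phi$. The upper bound follows by taking $d=0$, since $\phi_c(u)\le\frac c2\|u\|^2$.

(ii) For $c_*<a<c$, completing the square gives
\[
\psi(e)+\frac{a\|e\|^2}{2(c-a)}=c\min_{d,u}\Big\{Q_a(d,u)+\frac{c-a}2\Big\|u-\frac e{c-a}\Big\|^2\Big\}.
\]
The right side is convex in $e$. Let $a\downarrow c_*$.

(iii) Put $d^k=x^k-\bar x$ and $t_k=\|d^k\|+\|e^k\|$. By \eqref{exp},
\[
e^{k+1}=\nabla\phi_c(Ad^k+e^k/c)+o(t_k)=O(t_k).
\]
Consequently
\[
\nabla_xL_c(x^k,y^k)=\nabla_xL(x^k,y^{k+1})=Hd^k+A^*e^{k+1}+o(t_k)=\nabla_d\ell_c(d^k,e^k)+o(t_k).
\]
The left side is $o(t_k)$ by \eqref{alm}. Strong convexity yields $d^k=d_c(e^k)+o(t_k)$, and hence $t_k=O(\|e^k\|)$. Now apply \eqref{grad}.
\end{proof}

A number $r$ is an \emph{eigenvalue} of $\nabla\psi$ if $\nabla\psi(e)=re$ for some $e\ne0$. Let $\Sigma$ be the set of all $\kappa\ge0$ for which the system
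\begin{equation}\label{Sigma}
Hd+A^*v=0,\qquad v\in\partial\phi(Ad+\kappa v),\qquad v\ne0
\end{equation}
has a solution $(d,v)$. The set $\Sigma$ does not depend on $c$.

\begin{prop}\label{spec}
The map $\nabla\psi$ has finitely many eigenvalues. The positive ones are exactly the numbers $1/(1+c\kappa)$ with $\kappa\in\Sigma$. In particular, $\Sigma$ is finite.
\end{prop}

\begin{proof}
If $\nabla\psi(e)=re$ and $\|e\|=1$, then $e$ is a critical point of $\psi$ on the unit sphere. Euler's identity gives $r=2\psi(e)\le1$. The critical set is semialgebraic, so it is a finite union of connected $C^1$ manifolds, and $\psi$ is constant on each of them. This proves finiteness.

Write $r\in(0,1]$ as $1/(1+c\kappa)$ and put $v=re$. By \eqref{grad}, $\nabla\psi(e)=v$ if and only if some $d$ satisfies $Hd+A^*v=0$ and $v=\nabla\phi_c(Ad+e/c)$. The last equation says that $v\in\partial\phi(Ad+(e-v)/c)$, and $(e-v)/c=\kappa v$.
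\end{proof}

The next lemma is stated for a general function, since we apply it twice.

\begin{lemma}\label{dich}
Let $\chi$ be a homogeneous $C^1$ function whose gradient has finitely many eigenvalues. Suppose that $\chi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. Let the vectors $e^k\ne0$ satisfy $e^{k+1}=\nabla\chi(e^k)+o(\|e^k\|)$, and put $R=\limsup\|e^k\|^{1/k}$. If $R>\rho$ or $\rho=0$, then $R$ is an eigenvalue of $\nabla\chi$ and
\begin{equation}\label{vec}
e^{k+1}=Re^k+o(\|e^k\|).
\end{equation}
\end{lemma}

\begin{proof}
For $r>\rho$ put $\Phi_r(e)=r\|e\|^2-2\chi(e)$. With $e'=\nabla\chi(e)/r$, convexity gives
\begin{align*}
2\chi(e')&\ge2\chi(e)+2r\ip{e'}{e'-e}-\rho\|e'-e\|^2\\
&=2\chi(e)+r\|e'\|^2-r\|e\|^2+(r-\rho)\|e'-e\|^2 .
\end{align*}
That is, $\Phi_r(e')\le\Phi_r(e)-(r-\rho)\|e'-e\|^2$. Since $\Phi_r$ is homogeneous and uniformly continuous on bounded sets, we obtain
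\begin{equation}\label{desc}
r^{-2}\Phi_r(e^{k+1})\le\Phi_r(e^k)-(r-\rho)\|\nabla\chi(e^k)/r-e^k\|^2+o(\|e^k\|^2).
\end{equation}
Suppose that $r$ is not an eigenvalue. By compactness of the sphere there are $\delta>0$ and $k_0$ such that
\[
r^{-2}\Phi_r(e^{k+1})\le\Phi_r(e^k)-\delta\|e^k\|^2\qquad(k\ge k_0).
\]
Let $\tau_k=2\chi(e^k)/\|e^k\|^2$. There are two cases.
\begin{itemize}
\item[(a)] $\Phi_r(e^k)\ge0$ for all $k\ge k_0$. Then $\delta\|e^k\|^2\le\Phi_r(e^k)\le r^{2(k-k_0)}\Phi_r(e^{k_0})$. So $R\le r$, and $\tau_k\le r$ for large $k$.
\item[(b)] $\Phi_r(e^{k_1})<0$ for some $k_1\ge k_0$. Then $-\Phi_r(e^k)\ge r^{2(k-k_1)}|\Phi_r(e^{k_1})|$ for $k\ge k_1$. So $R\ge r$, and $\tau_k>r$ for large $k$.
\end{itemize}
Thus (a) occurs when $r>R$, and (b) occurs when $r<R$.

If $R>\rho$, we can choose such $r$ arbitrarily close to $R$ on both sides, so $\tau_k\to R$. Since $\|e^{k+1}\|=O(\|e^k\|)$, both $\Phi_R(e^k)$ and $\Phi_R(e^{k+1})$ are $o(\|e^k\|^2)$. Taking $r=R$ in \eqref{desc} gives
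\[
\nabla\chi(e^k)=Re^k+o(\|e^k\|).
\]
If $R=\rho=0$, then $\chi\ge0$ by convexity, and (a) gives $\tau_k\to0$. Every cluster point of $e^k/\|e^k\|$ then minimizes $\chi$, and the same relation follows.

In both cases \eqref{vec} holds, and any cluster point of $e^k/\|e^k\|$ is an eigenvector for $R$.
\end{proof}

\begin{theorem}\label{general}
Suppose that Assumptions C1 and C2 hold, and let $c>c_*$.
\begin{itemize}
\item[(i)] Every run with $R>\rho_*$ satisfies \eqref{vec}, and $R=1/(1+c\kappa)$ for some $\kappa$ in the finite set $\Sigma$.
\item[(ii)] If $c_*=0$, every run satisfies \eqref{vec}, and $\mathcal R_c$ is finite.
\item[(iii)] If $\nabla\phi_c$ is linear, every run has a ratio, and $\mathcal R_c$ is finite.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Propositions \ref{model} and \ref{spec} and from Lemma \ref{dich} with $\chi=\psi$.

In (iii), $\nabla\psi$ is a symmetric linear map $T$. Since $\|e^{k+1}\|=O(\|e^k\|)$, the even and the odd subsequence of $(e^k)$ both have rate $R^2$. Apply Lemma \ref{dich} to them with $\chi(e)=\frac12\|Te\|^2$ and $\rho=0$. Then $R^2$ is an eigenvalue of $T^2$, and
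\[
\|e^{k+1}\|^2=\ip{e^k}{T^2e^k}+o(\|e^k\|^2)=(R^2+o(1))\|e^k\|^2 .\qedhere
\]
\end{proof}

Relation \eqref{vec} is what Aitken-type extrapolation needs. If it holds with $R<1$, then $y^{k+1}-y^k=-(1-R)e^k+o(\|e^k\|)$. Therefore
\[
r_k:=\frac{\|y^{k+1}-y^k\|}{\|y^k-y^{k-1}\|}\to R,\qquad y^k+\frac{y^{k+1}-y^k}{1-r_k}=\bar y+o(\|e^k\|).
\]

\section{Second-order analysis for SDNOP}

Assumption C1 holds for (SDNOP). We now make $\phi_c$, $c_*$ and $\Sigma$ explicit.

\subsection{The directional derivative of the multiplier update}

For (SDNOP), $\Theta$ is the support function of
\[
C=\{Y:\|Y\|_2\le1\}\times\R^m\times\mathcal S^p_+,
\]
so $\nabla\Theta_c(z)=\Pi_C(cz)$, where $\Pi_C$ is the metric projection. Regard each equality constraint as a $1\times1$ block. Each block of $C$ then consists of the symmetric matrices with spectrum in an interval, namely $[-1,1]$, $\R$ or $[0,\infty)$.

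Since $\bar y=\Pi_C(\bar y+\bar z)$, each block has an orthonormal basis in which $\bar y$ and $\bar z$ are diagonal. Denote their diagonal entries by $y_i$ and $z_i$. All matrix entries below refer to these bases, and the indices in a pair $(i,j)$ belong to the same block. Monotonicity of the normal cone of an interval gives $(y_i-y_j)(z_i-z_j)\ge0$.

Call $i$ \emph{degenerate} if $z_i=0$ and $y_i$ is an endpoint of its interval. Strict complementarity means that no index is degenerate. The degenerate indices belonging to one endpoint determine a \emph{degenerate principal submatrix}. Let $\mathcal K$ be the cone of elements that vanish outside these submatrices, are positive semidefinite on those of left endpoints, and are negative semidefinite on that of the right endpoint. Let $\mathcal N$ be the set of pairs with $z_i=z_j=0$ that lie in no degenerate submatrix. Define a linear map $W_c$ by $(W_cu)_{ij}=\Delta_{ij}(c)u_{ij}$, where
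\[
\Delta_{ij}(c)=\begin{cases}
\dfrac{y_i-y_j}{y_i-y_j+c(z_i-z_j)}&\text{if }z_i\ne z_j,\\[3mm]
1&\text{if }(i,j)\in\mathcal N,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{der}
We have $\nabla\phi_c(u)=c(W_cu+\Pi_{\mathcal K}u)$ and $\phi_c(u)=\frac c2(\ip u{W_cu}+\|\Pi_{\mathcal K}u\|^2)$.
\end{lemma}

\begin{proof}
Write $\Pi_+$ for the projection onto the positive semidefinite cone, and $t_+=\max\{t,0\}$. At a diagonal matrix, the directional derivative of $\Pi_+$ multiplies each entry by the corresponding divided difference of $t\mapsto t_+$. The exception is the principal submatrix of the zero eigenvalues, where it acts as $\Pi_+$; see \cite{SS}.

The projection onto the unit ball of the spectral norm is $M\mapsto\Pi_+(M+I)-\Pi_+(M-I)-I$. Applying the formula at $\bar y+c\bar z$ shows that the directional derivative of $\Pi_C$ there is $W_c+\Pi_{\mathcal K}$. Now use \eqref{exp} and Euler's identity.
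\end{proof}

Taking $c=1$, we can rewrite \eqref{Sigma} as
\begin{equation}\label{Sigma2}
Hd+A^*v=0,\qquad v=(W_1+\Pi_{\mathcal K})(Ad+(1+\kappa)v),\qquad v\ne0 .
\end{equation}
For a strictly convex quadratic program whose constraints are all weakly active inequalities, $\Sigma$ is the Pareto spectrum \cite{Se} of $AH^{-1}A^*$.

\subsection{The convexity threshold for (SDNOP)}

In this notation, the two hypotheses of \cite{ZZW} take the following form.

\medskip\noindent\textbf{Assumption A1} (constraint nondegeneracy). If $A^*v=0$ and $v$ is supported on the pairs with $z_i=z_j=0$, then $v=0$.

\medskip\noindent\textbf{Assumption A2} (strong second order sufficient condition). If $d\ne0$ and $(Ad)_{ij}=0$ for all $(i,j)\in\mathcal N$, then
\[
\ip d{Hd}+\sum_{(i,j):\,z_i\ne z_j}\frac{y_i-y_j}{z_i-z_j}(Ad)_{ij}^2>0 .
\]

For semidefinite programming, the equivalence in the next proposition is a version of \cite[Theorem 3.3]{WDZZ}.

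\begin{prop}\label{thr}
Assumption C2 is equivalent to A2. When they hold,
\begin{equation}\label{cstar}
c_*=\inf\{a>0:\ H+aA^*W_aA\succ0\},
\end{equation}
and $c_*=0$ if $H\succeq0$. If A1 holds as well, then $0\notin\Sigma$.
\end{prop}

\begin{proof}
Put $\mathcal A_a=H+aA^*W_aA$. By Lemma \ref{der}, $\ell_a(\cdot,e)$ is a quadratic function with Hessian $\mathcal A_a$ plus the convex function $\frac a2\|\Pi_{\mathcal K}(Ad+e/a)\|^2$. The cone $\mathcal K$ is pointed, so its polar has an interior point $e$. For this $e$ the second function vanishes near $d=0$. Hence C2 holds with $a$ if and only if $\mathcal A_a\succ0$.

The quantity $\ip d{\mathcal A_ad}$ is nondecreasing in $a$. As $a\to\infty$, it tends to the expression in A2 if $Ad$ vanishes on $\mathcal N$, and to $+\infty$ otherwise. So C2 implies A2. Conversely, under A2 the nested compact sets $\{d:\|d\|=1,\ \ip d{\mathcal A_ad}\le0\}$ have empty intersection, so one of them is empty. If $H\succeq0$, all $\mathcal A_a$ with $a>0$ are positive semidefinite with the same kernel, and thus $c_*=0$.

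Finally, let $(d,v)$ solve \eqref{Sigma} with $\kappa=0$. Homogeneity gives $2\phi(Ad)=\ip v{Ad}=-\ip d{Hd}$, so $\ell_a(d,0)\le0$. For $a>c_*$ the function $\ell_a(\cdot,0)$ is homogeneous and strongly convex, which forces $d=0$. Now \eqref{Sigma2} gives $A^*v=0$ and $v=W_1v+\Pi_{\mathcal K}v$. Hence $v$ is supported on the pairs with $z_i=z_j=0$. This contradicts A1.
\end{proof}

\section{On the attainable rates for SDNOP}

To study the rates below $\rho_*$, we use the family
\[
\text{(QP)}\qquad\min\ \tfrac12(-ax_1^2+sx_2^2+x_3^2)\quad\text{s.t.}\quad x_1=x_2=0,\ \ b_1x_1-b_2x_2+b_3x_3\ge0,
\]
where $a,s,b_1,b_2,b_3>0$. It is the case $p=1$ of (SDNOP) without a nuclear norm term. The solution is $\bar x=0$, with multiplier $\bar y=(\bar\mu_1,\bar\mu_2,\bar\lambda)=0$. Assumptions A1 and A2 hold, and $c_*=a$ by \eqref{cstar}.

Let $c>a$. Then $L_c(\cdot,y)$ is strongly convex on $\R^3$. With $\lambda^+=(\lambda-cg(x))_+$, its minimizer satisfies
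\[
(c-a)x_1+\mu_1=b_1\lambda^+,\qquad(c+s)x_2+\mu_2=-b_2\lambda^+,\qquad x_3=b_3\lambda^+ .
\]
Introduce the coordinates $u=b_1\mu_1/(c-a)$ and $v=b_2\mu_2/(c+s)$, and the constants
\begin{equation}\label{const}
\begin{gathered}
\alpha=\frac a{c-a},\qquad\beta=\frac s{c+s},\qquad D=1+c\Big(\frac{b_1^2}{c-a}+\frac{b_2^2}{c+s}+b_3^2\Big),\\
P=\frac{c^2b_1^2}{a(c-a)D},\qquad B=\frac{c^2b_2^2}{s(c+s)D}.
\end{gathered}
\end{equation}
At the minimizer, $g(x)=v-u+(D-1)\lambda^+/c$. Since $\mu_i^+=\mu_i+cx_i$, one exact step of the method is
\begin{equation}\label{step}
\begin{gathered}
u^+=-\alpha(u-Pw),\qquad v^+=\beta(v-Bw),\qquad\lambda^+=cw/D,\\
\text{where}\quad w=(u-v+\lambda/c)_+ .
\end{gathered}
\end{equation}
Put $\Lambda=\alpha^2/\beta^2$, $\eta=\Lambda-1$ and $\nu=P-B-1$. We shall impose the conditions
\begin{equation}\label{cond}
\eta>0,\qquad\nu\ge1,\qquad\nu\eta<1-B\eta,\qquad\eta\le\beta D(1-B\eta).
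\end{equation}

The mechanism is as follows. While $w=0$, the quotient $u/v$ alternates in sign and grows in modulus. When it passes $1$, the inequality becomes active and folds it back. To describe this, let $J=(-1,\eta]$, and for $\xi\in J$ define
\[
S(\xi)=\begin{cases}\eta+\Lambda\xi&\text{if }\xi\le0,\\[1mm]
\eta-\dfrac{\Lambda\nu\xi}{1-B\xi}&\text{if }\xi\ge0,\end{cases}
\qquad\quad\omega(\xi)=\log(1-B\xi_+).
\]
Under \eqref{cond}, $\omega$ is Lipschitz and $|S'|\ge\Lambda>1$ on both branches.

\begin{lemma}\label{red}
Suppose that \eqref{cond} holds. Start the exact method with $\lambda^0=0$, $v_0>0$ and $\xi_0:=u_0/v_0-1\in J$.
\begin{itemize}
\item[(i)] The numbers $\xi_j=u_{2j}/v_{2j}-1$ lie in $J$ and satisfy $\xi_{j+1}=S(\xi_j)$. Moreover $\lambda^{2j}=0$, and $\lambda^{2j+1}>0$ if and only if $\xi_j>0$.
\item[(ii)] The iterates form a run, with rate
\begin{equation}\label{rate}
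R=\beta\exp\Big(\limsup_{l\to\infty}\frac1{2l}\sum_{j=0}^{l-1}\omega(\xi_j)\Big)\in\big[\beta\sqrt{1-B\eta},\ \beta\big].
\end{equation}
\item[(iii)] For all but countably many $\xi_0$, the run has no ratio.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Normalize $v_0=1$ and write $\xi=\xi_0$. In the first step $w=\xi_+$. The third condition in \eqref{cond} says that $(P-1)\eta<1$, so
\[
u_1=-\alpha(1+\xi-P\xi_+)<0 .
\]
The fourth condition gives
\[
v_1=\beta(1-B\xi_+)\ge\eta/D\ge\lambda^1/c .
\]
Hence $w=0$ in the second step. It follows that $\lambda^2=0$, $v_2=\beta^2(1-B\xi_+)$, and
\[
0<\frac{u_2}{v_2}=\Lambda\frac{1+\xi-P\xi_+}{1-B\xi_+}=1+S(\xi)\le1+\eta .
\]
Induction proves (i).

(ii) Both $\|y^{2j}\|$ and $\|y^{2j+1}\|$ lie between fixed positive multiples of $v_{2j}$, and $v_{2j+2}=\beta^2\exp(\omega(\xi_j))\,v_{2j}$. This gives \eqref{rate}. As $\beta<1$, we have $y^k\to0$, and hence $x^k\to0$.

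(iii) We have $S(\xi)>\xi$ on $(-1,0]$ and $S\ge S(\eta)$ on $[0,\eta]$. So $\xi_j\ge\min\{\xi_0,S(\eta)\}>-1$, and $\mu_1/\mu_2$ is bounded away from zero at even steps. If $\xi_j\le0$, then, with $\mu=\mu^{2j}$,
\[
\frac{\|y^{2j+1}\|^2}{\|y^{2j}\|^2}=\frac{\alpha^2\mu_1^2+\beta^2\mu_2^2}{\mu_1^2+\mu_2^2}\ge\beta^2+\delta,
\]
where $\delta>0$ does not depend on $j$. If this happens infinitely often there is no ratio, since a ratio would equal $R\le\beta$.

Otherwise the orbit eventually stays in $(0,\eta]$. By expansion, at most one point has its entire orbit there. That point has countably many iterated preimages, because $S$ is at most two-to-one.
\end{proof}

A \emph{horseshoe} for $S$ consists of nondegenerate compact intervals $I_0,I_1\subset I\subset J$ and integers $n_0,n_1\ge1$ with the following properties. For $i=0,1$ we have $S^{n_i}(I_i)=I$, and $0$ is not interior to $S^j(I_i)$ for $0\le j<n_i$. The map $S^{n_i}:I_i\to I$ then has a contracting inverse, and so a unique fixed point $\zeta_i$. Let $\bar\omega_i$ be the mean of $\omega$ over the periodic orbit of $\zeta_i$.

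\begin{lemma}\label{horse}
Suppose that \eqref{cond} holds and that $S$ has a horseshoe. Then every number between $\beta\exp(\bar\omega_0/2)$ and $\beta\exp(\bar\omega_1/2)$ is the rate of a run as in Lemma \ref{red}.
\end{lemma}

\begin{proof}
Call a passage from $I_i$ to $I$ in $n_i$ steps a \emph{loop of type $i$}. Composing the two inverses gives nested compact intervals. So every infinite sequence of types is followed by the orbit of some point of $I$.

Consider a block of consecutive loops of type $i$. At $j$ steps before its end, the orbit is within $\Lambda^{-j}|I|$ of the corresponding point of the periodic orbit. The sum of $\omega$ over the block therefore equals $\bar\omega_i$ times the number of steps, up to an error bounded independently of the block.

Given $t\in[0,1]$, let stage $l$ consist of $\lfloor(1-t)l\rfloor n_1$ loops of type $0$, followed by $\lfloor tl\rfloor n_0$ loops of type $1$. This stage has $ln_0n_1+O(1)$ steps, and the sum of $\omega$ over it is
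\[
ln_0n_1\big((1-t)\bar\omega_0+t\bar\omega_1\big)+O(1).
\]
Along the orbit that follows stages $1,2,\dots$, the averages of $\omega$ tend to $(1-t)\bar\omega_0+t\bar\omega_1$. Apply \eqref{rate}.
\end{proof}

We first treat one fixed problem at all large penalty parameters.

\begin{prop}\label{example}
For problem \eqref{ex} and every $c\ge8$, the following hold.
\begin{itemize}
\item[(i)] The rates of the exact runs include a nondegenerate interval.
\item[(ii)] Every sequence of zeros and ones that begins with $1$ and has no two consecutive zeros equals $({\rm sign}\,\lambda^{2j+1})_{j\ge0}$ for some exact run.
\item[(iii)] For almost every $y^0$ in the open cone $\{\mu_1>0,\ \lambda>0,\ 3\mu_1+2\lambda<\mu_2\}$, the exact method generates a run without a ratio.
\end{itemize}
All the rates concerned are $(1-O(1/c))\rho_*$, where $\rho_*=1/(c-1)$.
\end{prop}

\begin{proof}
Put $N=c^3+6c^2+2c-1$ and $M=c^3-4c+1$. From \eqref{const},
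\[
\alpha=\frac1{c-1},\quad\beta=\frac1{c+1},\quad D=\frac N{c^2-1},\quad P=\frac{4c^2(c+1)}N,\quad B=\frac{c^2(c-1)}N .
\]
Hence
\[
\eta=\frac{4c}{(c-1)^2},\qquad\nu=\frac{(2c-1)(c^2-1)}N,\qquad1-B\eta=\frac{(c+1)M}{(c-1)N}.
\]
The last three conditions in \eqref{cond} become
\[
c^3-7c^2-4c+2\ge0,\qquad c^3-8c^2+1>0,\qquad c^3-4c^2-8c+1\ge0,
\]
which hold for $c\ge8$. The final assertion of the proposition follows from \eqref{rate}.

(i) We have
\[
S(\eta)=\eta\Big(1-\frac{2c^3+3c^2-1}M\Big)<-\eta .
\]
So $S$ maps $I=[0,\eta]$ monotonically onto an interval containing $[-\eta,\eta]$. It also maps $[-\eta/\Lambda,0]$ onto $I$. Thus
\[
I_0=I\cap S^{-1}(I),\quad n_0=1,\qquad I_1=I\cap S^{-1}([-\eta/\Lambda,0]),\quad n_1=2
\]
is a horseshoe. No orbit made of loops meets $0$, because $S^2(0)<-\eta$. In particular $\zeta_0,\zeta_1>0$.

By Lemma \ref{horse}, it remains to show that $\bar\omega_0\ne\bar\omega_1$. Put $\sigma_i=\zeta_i/(1+\zeta_i)$. Periodicity means that
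\begin{equation}\label{per}
1-B\zeta_i=\Lambda^{n_i}(1-P\sigma_i).
\end{equation}
Suppose that $\bar\omega_0=\bar\omega_1$. Then $1-B\zeta_1=(1-B\zeta_0)^2$, and \eqref{per} gives $1-P\sigma_1=(1-P\sigma_0)^2$. These two equations can be written as
\[
\frac2{\zeta_1}=\frac1{\zeta_0}+\frac B{2-B\zeta_0},\qquad\frac2{\sigma_1}=\frac1{\sigma_0}+\frac P{2-P\sigma_0}.
\]
Subtract them and use $1/\sigma_i-1/\zeta_i=1$. Since $0<1-P\sigma_0<1-B\zeta_0<1$ by \eqref{per}, we get
\[
1=\frac P{2-P\sigma_0}-\frac B{2-B\zeta_0}>\frac{P-B}{2-B\zeta_0}>\frac{\nu+1}2\ge1,
\]
a contradiction.

(ii) Such a sequence is a concatenation of the words $1$ and $10$. By Lemma \ref{red}(i), loops of type $0$ and type $1$ produce exactly these words.

(iii) On the given cone, $0<u_0<u_0+\lambda^0/c<v_0$. So $y^1$ is unchanged if $\lambda^0$ is replaced by $0$, and $\xi_0\in(-1,0)$. By Lemma \ref{red}(iii), the exceptional starting points lie in countably many planes.
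\end{proof}

The same behavior can come from the nuclear norm. Drop the inequality in \eqref{ex} and add $-g(x)+\|F(x)\|_*$ to the objective, with the $1\times1$ matrix $F=-g$. Near the solution, the substitution $Y=\lambda-1$ gives the same iteration.

Next we place an interval of rates around any prescribed number below $\min\{1,\rho_*\}$. Near that bound we let both slopes of $S$ approach $1$ in modulus, so the horseshoes become long. We obtain them from the tent maps $T_\Lambda(t)=1-\Lambda|t|$.

\begin{lemma}\label{tent}
Let $\Lambda=2^{1/2^l}$ for an integer $l\ge0$. There are compact intervals $I$ and $I_0,I_1\subset{\rm int}\,I$, and integers $n_0,n_1\ge1$, such that
\[
T_\Lambda^{n_i}(I_i)=I,\qquad T_\Lambda^j(I_i)\subset(-1,1)\setminus\{0\}\quad(0\le j\le n_i),
\]
and the means of $t_+$ over the two corresponding periodic orbits are different.
\end{lemma}

\begin{proof}
If the mean of $|t|$ over a periodic orbit is $\tau$, then the mean of $t$ is $1-\Lambda\tau$. The mean of $t_+$ is therefore $\frac12(1-(\Lambda-1)\tau)$. So it suffices to prove the lemma with $|t|$ in place of $t_+$.

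For $l=0$ take
\[
I=[\tfrac1{20},\tfrac45],\qquad I_0=[\tfrac1{10},\tfrac{19}{40}],\quad n_0=1,\qquad I_1=[\tfrac{11}{20},\tfrac{59}{80}],\quad n_1=2 .
\]
The periodic orbits are $\{\frac13\}$ and $\{\frac35,-\frac15\}$. The means of $|t|$ are $\frac13$ and $\frac25$.

Let $l\ge1$, so that $\Lambda(\Lambda-1)<1$, and put $\iota(t)=-(\Lambda-1)t$. For $0<|t|<1$ we have $T_\Lambda(\iota(t))=1-\Lambda(\Lambda-1)|t|\in(0,1)$, and therefore
\[
T_\Lambda^2(\iota(t))=\iota(T_{\Lambda^2}(t)),\qquad|\iota(t)|+|T_\Lambda(\iota(t))|=1-(\Lambda-1)^2|t| .
\]
Take the images under $\iota$ of the intervals for $\Lambda^2$, and double $n_0$ and $n_1$. The first identity gives the mapping properties. The second shows that the two means remain different. Induction on $l$ completes the proof.
\end{proof}

\begin{prop}\label{any}
Let $c>0$ and $0<r<\bar\alpha<1$. There is a problem (QP) with $a<c$ and $a/(c-a)<\bar\alpha$ that satisfies \eqref{cond}, and for which all numbers near $r$ are rates of runs as in Lemma \ref{red}.
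\end{prop}

\begin{proof}
We choose the map $S$ first and the problem afterwards. Fix $\Lambda=2^{1/2^l}$ with $l\ge1$ and $r\sqrt\Lambda<\bar\alpha$. For $0<B<1$ put $P=2+B$. Then $\nu=1$ and $0<\eta<\frac12$, so the first three conditions in \eqref{cond} hold.

In the variable $t=\xi/\eta$, the branches of $S$ are $1+\Lambda t$ and $1-\Lambda t/(1-B\eta t)$. As $B\downarrow0$, their inverses tend to those of $T_\Lambda$, uniformly on $[-1,1]$. The inclusions in Lemma \ref{tent} place compact sets inside open sets. So for small $B$, the same compositions of inverse branches define a horseshoe for $S$, and its two periodic orbits tend to those of $T_\Lambda$. Moreover $\omega(\eta t)/(B\eta)\to-t_+$ uniformly. Hence $\bar\omega_0\ne\bar\omega_1$ for small $B$, and both numbers tend to $0$ with $B$.

Define
\[
\beta=r\exp\Big(-\frac{\bar\omega_0+\bar\omega_1}4\Big),\qquad\alpha=\sqrt\Lambda\,\beta,\qquad\gamma=1-\frac{P\alpha}{1+\alpha}-\frac{B\beta}{1-\beta}.
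\]
As $B\downarrow0$, we have $\alpha\to r\sqrt\Lambda$ and $\gamma\to(1-r\sqrt\Lambda)/(1+r\sqrt\Lambda)>0$. Fix $B$ so small that also $\alpha<\bar\alpha$ and $\gamma>0$. Then choose $D>1/\gamma$ so large that the last condition in \eqref{cond} holds. The data
\[
a=\frac{c\alpha}{1+\alpha},\qquad s=\frac{c\beta}{1-\beta},
\]
\[
b_1^2=\frac{PDa(c-a)}{c^2},\qquad b_2^2=\frac{BDs(c+s)}{c^2},\qquad b_3^2=\frac{\gamma D-1}c
\]
reproduce $\alpha,\beta,D,P,B$ in \eqref{const}. The number $r$ is the geometric mean of the distinct numbers $\beta\exp(\bar\omega_0/2)$ and $\beta\exp(\bar\omega_1/2)$. Apply Lemma \ref{horse}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] Let $(\bar x,\bar y)$ be a KKT point of (SDNOP) at which A2 holds. Define $c_*$ by \eqref{cstar} and $\Sigma\subset[0,\infty)$ by \eqref{Sigma2}. Then $\Sigma$ is finite. For every $c>c_*$, every run with rate $R>\rho_*=c_*/(c-c_*)$ satisfies
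\[
y^{k+1}-\bar y=\frac{y^k-\bar y}{1+c\kappa}+o(\|y^k-\bar y\|)
\]
for some $\kappa\in\Sigma$. If A1 also holds, then $\kappa>0$.
\item[(ii)] If, in addition to A2, either $\nabla^2_{xx}L(\bar x,\bar y)\succeq0$ or strict complementarity holds, then for every $c>c_*$ every run has a ratio and $\mathcal R_c$ is finite.
\item[(iii)] Let $c>c_*>0$ be arbitrary, and let $\mathcal I$ be a compact subinterval of $(0,\min\{1,\rho_*\})$. There is an instance of (SDNOP) with a quadratic objective and linear constraints that satisfies A1 and A2, has convexity threshold $c_*$, and has $\mathcal I\subset\mathcal R_c$. Every number in $\mathcal I$ is the rate of an exact run. All but countably many are rates of exact runs without a ratio.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{general} and Proposition \ref{thr}. Under strict complementarity $\mathcal K=\{0\}$, so $\nabla\phi_c$ is linear by Lemma \ref{der}.

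For (iii), fix $\bar\alpha$ with $\max\mathcal I<\bar\alpha<\min\{1,\rho_*\}$. By Proposition \ref{any} and compactness, $\mathcal I$ is covered by the intervals of rates of finitely many problems (QP). Each of them has $a<c_*$. Form their direct sum together with the scalar problem $\min\{-\frac{c_*}2x^2:x=0\}$. Place the inequality functions on the diagonal of one symmetric matrix $g$. Fill its off-diagonal entries with new variables, and add the squares of these variables to the objective.

The linear map $x\mapsto(h(x),g(x))$ is bijective, so A1 holds at the KKT point $(0,0)$. By Proposition \ref{thr} and its proof, A2 holds and the convexity threshold is $c_*$.

Suppose that the matrix multiplier is diagonal. Set the new variables to zero and minimize the augmented Lagrangian of each summand separately. The resulting point is stationary for the strongly convex function $L_c(\cdot,y)$, so it is the minimizer. The next matrix multiplier is again diagonal. Hence every exact run of one summand, extended by zeros, is an exact run of the whole problem. This gives $\mathcal I\subset\mathcal R_c$. The last assertion follows from Lemma \ref{red}(iii).
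\end{proof}

\section{Conclusions}

Under the strong second order sufficient condition, the augmented Lagrangian method has finitely many rates above $c_*/(c-c_*)$, and every run with such a rate has a ratio. Below this value, a problem satisfying the classical regularity conditions can have a continuum of rates. This requires both an indefinite Lagrangian Hessian and the failure of strict complementarity. Problem \eqref{ex} shows that one negative eigenvalue and one weakly active constraint suffice, and that increasing $c$ does not remove the effect.

The interval obtained for \eqref{ex} is short. The long intervals of Theorem \ref{main}(iii) use problems whose data and dimension depend on $c$ and $\mathcal I$. We have not determined whether the rates of a single problem can accumulate at $0$ or at $\rho_*$, nor which elements of $\Sigma$ are attained when the data are nonlinear.

\begin{thebibliography}{99}\small
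\bibitem{B} D. P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.
\bibitem{BB} L. Bungert and M. Burger, Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions, arXiv:2105.08405.
\bibitem{DKK} Y. Do, S. D. Kim and P. S. Kim, Stability of fixed points placed on the border in the piecewise linear systems, \emph{Chaos Solitons Fractals} 38 (2008).
\bibitem{FS} D. Fern\'andez and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, \emph{SIAM J. Optim.} 22 (2012).
\bibitem{HS} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, \emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0324.
\bibitem{H} M. R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4 (1969).
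\bibitem{J} X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.
\bibitem{KS} C. Kanzow and D. Steck, Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization, \emph{Math. Program.} 177 (2019).
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000).
\bibitem{MS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.
\bibitem{Pi} M. Pituk, More on Poincar\'e's and Perron's theorems for difference equations, \emph{J. Difference Equ. Appl.} 8 (2002).
\bibitem{P} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in \emph{Optimization} (R. Fletcher, ed.), Academic Press, 1969.
\bibitem{R1} R. T. Rockafellar, Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality, \emph{Math. Program.} 198 (2023), 159--194.
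\bibitem{R2} R. T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, \emph{Math. Program.} 199 (2023), 375--420.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Se} A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, \emph{Linear Algebra Appl.} 292 (1999).
\bibitem{Si} D. J. W. Simpson, The stability of fixed points on switching manifolds of piecewise-smooth continuous maps, \emph{J. Dynam. Differential Equations} 32 (2020).
\bibitem{SS} D. Sun and J. Sun, Semismooth matrix-valued functions, \emph{Math. Oper. Res.} 27 (2002).
\bibitem{SSZ} D. Sun, J. Sun and L. Zhang, The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming, \emph{Math. Program.} 114 (2008).
\bibitem{WDZZ} S. Wang, C. Ding, Y. Zhang and X. Zhao, Strong variational sufficiency for nonlinear semidefinite programming and its implications, arXiv:2210.04448.
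\bibitem{ZZW} L. Zhang, Y. Zhang and J. Wu, The rate of convergence of the augmented Lagrangian method for a nonlinear semidefinite nuclear norm composite optimization problem, arXiv preprint, September 2017.
\end{thebibliography}

\end{document}
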